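# Greedy Prefix Sharing Loses a Logarithm on Equal-Length Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prompt is a set of chunks, the order of the chunks determines how much KV cache can be shared. He [He26] chooses the orders by repeatedly merging the two clusters of requests with the largest common intersection, and proves that this recovers half of the achievable saving. We study the prefill that the algorithm still has to pay.

Take $m$ distinct requests of at most $L$ tokens, with optimal cost $\mathrm{OPT}$, and put $\kappa=mL/\mathrm{OPT}\le\min(m,L)$. The savings guarantee bounds the cost ratio only by $(1+\kappa)/2$. We prove that for requests of equal length the worst-case ratio is $\Theta(\log 2\kappa)$. The lower bound uses unit weights and holds under every tie-breaking rule. For arbitrary lengths and weights the ratio is $O(\log^2 2\kappa)$.

The upper bounds come from a tail inequality with no logarithmic loss. For equal lengths and an unbounded cache, in any arrival order, only $O(\mathrm{OPT}/\tau)$ requests pay $\tau$ or more tokens of prefill.

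## 1 Introduction

An LLM server reuses KV cache along a common prefix. If its prompts are assembled from retrieved passages or tool definitions, it can choose the order of those chunks, and its total prefill is the weight of the resulting trie. He [He26] showed that an optimal choice is described by a binary hierarchy on the requests. He also gave a simple way to build one: keep merging the two clusters that have the most tokens in common.

That algorithm obtains at least half of the best possible saving. The guarantee weakens as caching becomes more valuable. If the best layout removes 99% of the prefill, a layout with half the saving costs fifty times as much. Can the greedy layout be that bad?

The precedents point in both directions. Greedy merging obtains half of the optimal compression for shortest superstrings, and its output length is also within a constant of optimal [TU88, BJLTY94]. Greedy matching obtains half of the maximum weight, but loses a polynomial factor on the metric minimisation problem [RT81].

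Prefix sharing lies strictly between these two cases. The greedy layout has no constant ratio, but its loss is at most polylogarithmic. On equal-length requests the worst-case loss is a single logarithm.

### 1.1 Contributions

1. **A tail theorem** (Sections 3 and 4). For equal-length requests and an unbounded cache, at most $O(\mathrm{OPT}/\tau)$ requests pay $\tau$ or more tokens in the greedy layout. Up to a constant, this is the bound that Markov's inequality gives for the optimal layout. For unequal lengths it holds when longer requests are served first, with $\mathrm{OPT}$ replaced by the optimum of a padded instance.
2. **A guarantee on cost** (Section 5). The ratio is $O(\log2\kappa)$ for equal lengths, and also for any bounded number of distinct lengths. It is $O(\log^2 2\kappa)$ on every instance. The previous bound was linear in $\kappa$.
3. **A logarithmic lower bound** (Section 6). There are unit-weight, equal-length instances on which every greedy run has ratio $\Omega(\log\kappa)$. On these instances $\log\kappa$, $\log m$ and $\log L$ all have the same order.

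## 2 Problem Formulation

**Layouts.** Chunks have positive integer weights $w$. The requests $R_1,\dots,R_m$ are distinct nonempty sets of chunks, with *lengths* $w_i=w(R_i)$ and $L=\max_i w_i$. A layout orders each request. Its cost is the weight of the trie of the resulting strings, and $\mathrm{OPT}$ is the least cost. Since $\max(m,L)\le\mathrm{OPT}\le mL$,
$$1\le\kappa:=mL/\mathrm{OPT}\le\min(m,L).$$
For equal lengths, $\kappa$ is the factor by which optimal sharing reduces prefill. We write $x^+=\max(x,0)$.

**Hierarchies.** For nonempty $A\subseteq[m]$ put
$$I(A)=\bigcap_{i\in A}R_i,\qquad h(A)=w(I(A)),\qquad M(A)=\max_{i\in A}w_i,\qquad D(A)=M(A)-h(A).$$
We call $D(A)$ the *spread* of $A$.

A hierarchy $H$ is a rooted binary tree with leaf set $[m]$, and we identify each node with its set of leaves. Let $d(A)$ be the value of $h$ at the parent of $A$, with $d=0$ at the root. The node $A$ is *alive* at the integer levels $\ell$ with $d(A)<\ell\le h(A)$. Its *lifetime* is $a(A)=h(A)-d(A)$. Nodes alive at the same level are disjoint. Define
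$$\mathrm{cost}(H)=\sum_A a(A)=\sum_{\ell=1}^L\#\{A\text{ alive at }\ell\}.$$

The layout of $H$ works from the root down, writing at each node the chunks that first become common there. We use the structure theorem [He26, Theorem 1]: this layout costs at most $\mathrm{cost}(H)$, and $\mathrm{OPT}=\min_H\mathrm{cost}(H)$.

**The algorithm.** Start with singletons and repeatedly merge two clusters $A,B$ that maximise $h(A\cup B)$, breaking ties arbitrarily. Call the resulting hierarchy $H_g$ and the cost of its layout $\mathrm{GRD}$. The savings guarantee [He26, Theorem 6] implies $\mathrm{GRD}\le\frac12(1+\kappa)\,\mathrm{OPT}$.

**Lemma 1 (spread).** *The function $D$ is monotone, vanishes on singletons, and satisfies $|w_i-w_j|\le D(\{i,j\})$. If $X\cap Y\ne\emptyset$, then*
$$D(X\cup Y)+D(X\cap Y)\le D(X)+D(Y).$$

*Proof.* The first three statements are immediate. For the last, $I(X\cup Y)=I(X)\cap I(Y)$ and $I(X\cap Y)\supseteq I(X)\cup I(Y)$. Hence $h(X\cup Y)+h(X\cap Y)\ge h(X)+h(Y)$. Also $M(X\cup Y)=\max(M(X),M(Y))$ and $M(X\cap Y)\le\min(M(X),M(Y))$. ∎

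**Lemma 2 (stability).** *If distinct nodes $A,B$ of $H_g$ are alive at level $\ell$, then $h(A\cup B)<\ell$. Consequently $\mathrm{GRD}=\mathrm{cost}(H_g)$.*

*Proof.* Merging only shrinks intersections, so the merge values are non-increasing, as observed in [He26]. Stop after all merges of value at least $\ell$. Both $A$ and $B$ are then current clusters, and every available merge has value below $\ell$.

For a request in $A$, the prefix ending with the chunk that contains its $\ell$-th token lies in $I(A)$. It therefore differs from the corresponding prefix of any request in $B$. So different nodes alive at $\ell$ account for different tokens of the trie, and $\mathrm{GRD}\ge\mathrm{cost}(H_g)$. ∎

**Padding.** Introduce new unit chunks $z_1,z_2,\dots$ and add $z_1,\dots,z_{L-w_i}$ to $R_i$. Let $\mathrm{PAD}$ be the optimum of the padded instance. For equal lengths, $\mathrm{PAD}=\mathrm{OPT}$. Padding is only a tool of the analysis, and the algorithm always runs on the original requests.

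After padding, the intersection of $A$ has weight $L-D(A)$. It follows that
$$\mathrm{PAD}=\min\sum_{\tau=1}^L|\mathcal P_\tau|,\tag{1}$$
where the minimum is over partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[m]$ such that each refines the next and every block of $\mathcal P_\tau$ has spread less than $\tau$.

Indeed, a hierarchy for the padded instance gives such a sequence by taking the nodes alive at level $L-\tau+1$. Conversely, any such sequence extends to a hierarchy in which each block of $\mathcal P_\tau$ lies inside a node alive at that level.

## 3 A Tail Theorem for the Greedy Layout

Serve the requests in non-increasing order of length, with ties in any order and with an unbounded cache. Let $p_i$ be the weight of the trie nodes first created by request $i$ in the greedy layout. Then $\mathrm{GRD}=\sum_i p_i$.

**Theorem 3 (tail).** *There is an absolute constant $c_0$ such that, for every instance, every greedy run and every $\tau>0$,*
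$$\#\{i:p_i\ge\tau\}\le c_0\,\mathrm{PAD}/\tau .$$

We first bound the left side by a total *delay* $\Gamma$, divided by $\tau$. Section 4 then shows that $\Gamma=O(\mathrm{PAD})$. Throughout these two sections, all nodes belong to $H_g$.

### 3.1 Delay

Suppose two clusters have each lost $D$ tokens from the same prompt. They can be merged after losing another $D$. A cluster of spread $D$ should therefore be allowed to live for about $D$ levels, and we count only the excess. Unequal lengths require a slight adjustment of this allowance.

For an internal node $A$, let $\mathrm{low}(A)$ be a child with the smaller value of $M$. For a leaf, put $\mathrm{low}(A)=A$. Set $\rho(A)=M(\mathrm{low}(A))$.

For an internal node $A$, let $A'$ be a child with the smaller value of $\rho$. For a leaf, put $A'=A$. Define
$$Q(A)=\mathrm{low}(A'),\qquad b(A)=M(Q(A))-h(A),\qquad s(A)=a(A)-b(A).$$
We call $b(A)$ the *allowance* and $s(A)$ the *delay*. Since $M(Q(A))=\rho(A')\le\rho(A)$,
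$$0\le b(A)\le\rho(A)-h(A)\le D(A).\tag{2}$$
For equal lengths, $b(A)=D(A)$. The total delay is
$$\Gamma=\sum_A s(A)^+ .$$

We also use $r(A)=2h(A)-d(A)-\rho(A)$. By (2), $r(A)\le s(A)$. For every node $A$,
$$\sum_{B\subseteq A}r(B)=M(A)-d(A),\tag{3}$$
where the sum runs over the nodes of the subtree of $A$. This is clear at a leaf. At an internal node, by induction, the two child subtrees contribute $M(A)+\rho(A)-2h(A)$, and adding $r(A)$ gives (3).

**Lemma 4.** *For every $\tau>0$, at most $\Gamma/\tau$ requests have $p_i\ge\tau$.*

*Proof.* The *leader* of a node is its earliest request, which has length $M(A)$. The nodes led by $i$ form a path upwards from the leaf $i$. If $A$ is the last node on this path, then $p_i\le w_i-d(A)$. This is because $A$ is either the root, or its parent contains an earlier request that shares a prefix of weight $d(A)$ with $i$.

If $p_i\ge\tau$, let $A_i$ be the first node on the path with $w_i-d(A_i)\ge\tau$. Then $D(A_i)<\tau$, while every proper ancestor of $A_i$ has spread at least $\tau$. The nodes $A_i$ are thus distinct maximal nodes of spread less than $\tau$, so they are disjoint. By (3), each of their subtrees contributes at least $\tau$ to $\Gamma$. ∎

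### 3.2 Gains

For an internal node $B$ with children $B_1,B_2$, define the *gain*
$$g(B)=D(B)-D(B_1)-D(B_2).$$
Put $g=0$ at leaves. The gains in the subtree of $A$ sum to $D(A)$. Let
$$e(B)=\max\{0,\ g(B),\ s(B)\}.$$

**Lemma 5.** $\sum_B e(B)\le\frac52\Gamma$.

*Proof.* For internal $B$, put $\Delta(B)=\rho(B_1)+\rho(B_2)-2\rho(B)$. Since $M(B_1)+M(B_2)=M(B)+\rho(B)$, we have $g(B)=h(B_1)+h(B_2)-h(B)-\rho(B)$. Therefore
$$2g(B)=r(B_1)+r(B_2)+\Delta(B).\tag{4}$$
Summing (4) and applying (3) at the root gives
$$\sum_B\Delta(B)=2D([m])-L+r([m])=L-\rho([m])\le L.$$

Next, $-\Delta(B)\le2(\rho(B)-\rho(B'))=2(s(B)-r(B))$. The differences $s(B)-r(B)$ are nonnegative, and by (3) their sum over all nodes is at most $\Gamma-L$. Hence
$$\sum_B\Delta(B)^+\le L+2(\Gamma-L)\le2\Gamma.$$
Using $r\le s^+$ in (4), we obtain $\sum_B g(B)^+\le\frac32\Gamma$. The lemma follows from $e\le g^++s^+$. ∎

## 4 Bounding the Total Delay

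Stability prevents two delayed clusters from lying close together at the same level. This alone is not enough, because many clusters can use one part of the optimal layout at different levels.

We therefore show that a cluster with a large allowance has one of two properties. Either its subtree contains large gains, which pay for its delay, or it occupies a correspondingly large part of the optimal layout.

### 4.1 Covering a Cluster

For an internal node $A$, let $\mathcal B(A)$ consist of $A'$ and all nodes in the subtree of $Q(A)$. Every $B\in\mathcal B(A)$ satisfies
$$e(B)\le b(A).\tag{5}$$
To see this, note that $h(A)\le d(B)\le h(B)\le M(Q(A))$, so $s(B)\le a(B)\le b(A)$. For $B\subseteq Q(A)$ we also have $g(B)\le D(B)\le D(Q(A))\le b(A)$. Finally, if $B=A'$ is internal, then $g(B)=h(B_1)+h(B_2)-h(B)-\rho(B)$ may exceed $b(A)$, so for this node we use only its delay.

Accordingly, in (5) and wherever $e(B)$ is summed over $\mathcal B(A)$, **the term for an internal $A'$ means $s(A')^+$**. This term is at most the value $e(A')$ counted in Lemma 5.

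**Lemma 6 (covering).** *Let $A$ be internal, let $S_1,\dots,S_t$ be disjoint nonempty sets covering $Q(A)$, and let $\mu\ge0$. Then*
$$b(A)\le4\sum_{j=1}^t\bigl(D(S_j)+\mu\bigr)+6\sum_{B\in\mathcal B(A)}(e(B)-\mu)^+ .$$

*Proof.* Write $Q=Q(A)$. Call a set *full* if it is a union of some of the $S_j$. For full $Y$, put
$$\pi(Y)=\sum_{S_j\subseteq Y}(D(S_j)+\mu).$$
For a node $B\subseteq Q$, let $\bar B$ be the smallest full set containing $B$, and let $\gamma(B)$ be the sum of $(g-\mu)^+$ over the subtree of $B$.

**(i)** We show by induction on $B$ that, for every full $Y$ meeting $B$,
$$D(Y\cup\bar B)-D(Y)\le\pi(\bar B\setminus Y)+\gamma(B).\tag{6}$$
Taking $Y$ to be a single $S_j$ that meets $B$, this implies
$$D(\bar B)\le\pi(\bar B)-\mu+\gamma(B).\tag{7}$$

At a leaf, $\bar B\subseteq Y$, so (6) holds. Otherwise name the children so that $Y$ meets $B_1$. Apply (6) to $B_1$ and set $Y_1=Y\cup\bar B_1$. If $Y_1$ meets $B_2$, apply (6) to $B_2$ and $Y_1$ and add the two inequalities.

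If $Y_1$ does not meet $B_2$, it is disjoint from $\bar B_2$. Apply Lemma 1 first to the pair $Y_1,\ B_1\cup\bar B_2$, and then to the pair $B,\ \bar B_2$:
$$\begin{aligned}
D(Y_1\cup\bar B_2)-D(Y_1)&\le D(B_1\cup\bar B_2)-D(B_1)\\
&\le D(B)+D(\bar B_2)-D(B_2)-D(B_1)\\
&=g(B)+D(\bar B_2)\\
&\le(g(B)-\mu)+\pi(\bar B_2)+\gamma(B_2).
\end{aligned}$$
The last step is (7) for $B_2$. Adding the inequality for $B_1$ proves (6).

**(ii)** We claim that
$$b(A)\le4D(Q)+2s(Q)^++s(A')^+.\tag{8}$$
If $A'$ is a leaf, then $b(A)=a(A')=s(A')$. Otherwise $Q$ is a child of $A'$. Put $y=M(Q)-h(A')$. By (2),
$$b(A')\le y=D(Q)+a(Q)\le2D(Q)+s(Q).$$
Hence $b(A)=y+a(A')\le2y+s(A')$, which gives (8).

**(iii)** Bound $D(Q)\le D(\bar Q)$ by (7), and use $s^+\le\mu+(s-\mu)^+$ for both delays in (8). The resulting $+3\mu$ is absorbed by the $-4\mu$ from (7). Each node of $\mathcal B(A)$ has total coefficient at most 6. ∎

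### 4.2 Coins on the Optimal Partitions

Fix partitions $\mathcal P_\tau$ attaining (1). We place coins on their blocks as follows.

At time 1, each block of $\mathcal P_1$ mints one coin. At time $\tau\ge2$, each block of $\mathcal P_\tau$ collects the coins of its sub-blocks, mints one more, and keeps the $\tau$ oldest. Thus every block of $\mathcal P_\tau$ holds exactly $\tau$ coins.

Give each coin a *home* request in the block that minted it. For as long as it is kept, the coin lies in the block containing its home. Ignore coins that are discarded as soon as they are minted. For any other coin, let $\alpha$ be its minting time and $\beta$ the last time at which it is kept. Then
$$\sum_{\text{coins}}\ln\frac\beta\alpha\ \le\ \sum_{\text{coins}}\ \sum_{\tau=\alpha}^{\beta}\frac1\tau\ =\ \sum_{\tau=1}^L|\mathcal P_\tau|\ =\ \mathrm{PAD}.\tag{9}$$

**Lemma 7 (old coins certify a cover).** *Let $1\le\mu\le\sigma\le L$ be integers. Suppose that $S\in\mathcal P_\sigma$ holds $c$ coins minted at times at most $\mu$. Then $S$ can be partitioned into blocks $S_j\in\mathcal P_{\tau_j}$ with $\mu\le\tau_j\le\sigma$ and $\sum_j\tau_j=c$. In particular, $c\ge\mu$.*

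*Proof.* Use induction on $\sigma$. If $c=\sigma$, take $S$ itself. This includes the case $\sigma=\mu$. If $c<\sigma$, the oldest-first rule discarded no coin minted by time $\mu$ when $S$ was formed. So $c$ is the sum of the corresponding counts in the sub-blocks of $S$, and we combine their partitions. ∎

### 4.3 The Charging Argument

**Proposition 8.** $\Gamma\le2^{34}\,\mathrm{PAD}$.

*Proof.* Multiplying all weights by 8 preserves the greedy run and multiplies both sides by 8. We may therefore assume that every delay is a multiple of 8.

Let $K=2^{20}$. For a node $A$ with $s=s(A)>0$ and $b=b(A)$, define
$$T(A)=M(Q(A))-d(A)=2b+s,\qquad\lambda(A)=Ks^2/T(A).$$
We omit the argument $A$ when it is clear. Divide these nodes into three classes.

- $A$ is *late* if $\lambda\ge s/8$. Equivalently, $T\le8Ks$.
- $A$ is *young* if it is not late and $\sum_{B\in\mathcal B(A),\,e(B)>\lambda}e(B)\ge b/12$.
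- $A$ is *old* otherwise.

A node that is not late has $b\ge T/3>0$. In particular it is internal.

**(i) Young nodes contribute at most $\Gamma/2$.** The inequality $e(B)>\lambda$ implies $s/T<\sqrt{e(B)/(KT)}$. For a young node, therefore,
$$s(A)\le\frac{36s}{T}\sum_{\substack{B\in\mathcal B(A)\\ e(B)>\lambda}}e(B)\le\frac{36}{\sqrt K}\sum_{B\in\mathcal B(A)}e(B)\sqrt{\frac{e(B)}{T(A)}}.\tag{10}$$

Fix $B$. The young nodes $A$ with $B\subseteq Q(A)$ lie on one path. Let $A_1\subsetneq A_2$ be two of them. On that path, $Q(A_2)$ is at most two steps below $A_2$, and $Q(A_1)$ is at least one step below $A_1$. So $Q(A_1)\subseteq Q(A_2)$. Since $h(A_2)\le d(A_1)$, it follows that
$$T(A_2)\ge2b(A_2)\ge2\bigl(M(Q(A_1))-d(A_1)\bigr)=2T(A_1).$$

By (5), the square roots in (10) are at most 1. Along this path they sum to at most $\sum_{j\ge0}2^{-j/2}<4$. At most one further node $A$ has $B=A'$, and it adds at most 1. By Lemma 5, the total delay of the young nodes is at most
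$$\frac{36\cdot5}{\sqrt K}\cdot\frac52\,\Gamma<\frac\Gamma2 .$$

**(ii) Every late or old node finds many coins.** For such a node put
$$\sigma=s/4,\qquad\mu=\min(\lfloor\lambda\rfloor,\ s/8).$$
We have $\sigma\le L$ because $s\le a(A)\le L$.

We also have $\mu\ge1$. This is clear for a late node. If a node is not late and has $\lambda<1$, then every positive $e(B)$ exceeds $\lambda$. Lemma 6, applied with singletons and parameter zero, then shows that the node is young.

Let $A$ *select* all coins that were minted by time $\mu$ and are held at time $\sigma$ in a block of $\mathcal P_\sigma$ meeting $Q(A)$. Let $c$ be their number. We claim that
$$c\ge T/(64K).\tag{11}$$

If $A$ is late, Lemma 7 gives $c\ge\mu=s/8\ge T/(64K)$.

If $A$ is old, then $\mu=\lfloor\lambda\rfloor$, and an integer exceeds $\mu$ exactly when it exceeds $\lambda$. Lemma 7 covers $Q(A)$ by disjoint blocks $S_j$ with $D(S_j)+\mu\le2\tau_j$ and $\sum_j\tau_j=c$. Lemma 6 gives $b\le8c+b/2$. Thus $c\ge b/16\ge T/48$, which proves (11).

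Let $A$ *claim* each selected coin at each of the $s/2$ levels $\ell$ with
$$d(A)<\ell\le d(A)+s/2.$$
The node $A$ is alive at all these levels.

**(iii) A coin is claimed at most once per level.** Suppose that distinct nodes $A_1,A_2$ claim the same coin at level $\ell$. Let their delays be $s_1\le s_2$.

The partitions are nested. Hence the block of $\mathcal P_{s_2/4}$ containing the coin's home contains some $x_1\in Q(A_1)$ and some $x_2\in Q(A_2)$. Its spread is less than $s_2/4$, so
$$w(R_{x_1}\cap R_{x_2})>\tfrac12(w_{x_1}+w_{x_2})-\tfrac14s_2 .$$
Passing from $R_{x_j}$ to $I(A_j)$ removes weight $w_{x_j}-h(A_j)$. Therefore
$$h(A_1\cup A_2)>\sum_{j=1}^2\bigl(h(A_j)-\tfrac12w_{x_j}\bigr)-\tfrac14s_2 .$$
Since $w_{x_j}\le h(A_j)+b(A_j)$, the $j$-th summand is at least
$$\tfrac12\bigl(h(A_j)-b(A_j)\bigr)=\tfrac12\bigl(d(A_j)+s_j\bigr)\ge\tfrac12\ell+\tfrac14s_j .$$
This gives $h(A_1\cup A_2)>\ell$, contradicting Lemma 2.

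**(iv) The coins pay for the remaining delay.** When $A$ claims a coin with home $i$ at level $\ell$, let the coin pay $1/\theta$ to $A$, where $\theta=w_i-\ell$.

The home shares a block of $\mathcal P_{s/4}$ with some $x\in Q(A)$, so $|w_i-w_x|<s/4$. Also $h(A)\le w_x\le M(Q(A))$, which gives $b+s/2\le w_x-\ell\le T$. Hence
$$s/4<\theta<2T.\tag{12}$$
By (11) and (12), the node $A$ receives at least
$$\frac T{64K}\cdot\frac s2\cdot\frac1{2T}=\frac{s(A)}{256K}.$$

Now fix a coin that is selected by some node. For every node that selects it,
$$\alpha\le s/8,\qquad\alpha\le Ks^2/T,\qquad\beta\ge s/4.$$
Thus $\beta\ge2\alpha$, and (12) shows that every payment made by the coin has
$$\alpha<\theta<32K\beta^2/\alpha.$$
By (iii), its payments have distinct integer values of $\theta$. Their total is at most
$$\ln\frac{32K\beta^2}{\alpha^2}=25\ln2+2\ln\frac\beta\alpha\le27\ln\frac\beta\alpha .$$

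By (9), the late and old nodes have total delay at most $256K\cdot27\,\mathrm{PAD}<2^{33}\,\mathrm{PAD}$. Together with (i), this gives $\Gamma\le\Gamma/2+2^{33}\,\mathrm{PAD}$. ∎

Lemma 4 and Proposition 8 prove Theorem 3 with $c_0=2^{34}$.

## 5 Approximation Guarantee

For $0<X\le mL$, comparison with an integral gives
$$\sum_{\tau=1}^L\min(m,X/\tau)\le\int_0^L\min(m,X/t)\,dt=X\Bigl(1+\ln\frac{mL}X\Bigr).\tag{13}$$
It remains to compare the padded optimum with the original one.

**Lemma 9 (the cost of padding).** *If the requests have $q$ distinct lengths, then*
$$\mathrm{OPT}\le\mathrm{PAD}\le\min\Bigl\{(q+1)\,\mathrm{OPT},\ \ \mathrm{OPT}+\sum_i(L-w_i),\ \ 5(1+\ln\kappa)\,\mathrm{OPT}\Bigr\}.$$

*Proof.* Deleting the padding chunks cannot increase the cost of a layout, so $\mathrm{OPT}\le\mathrm{PAD}$.

For the first upper bound, write the padding first, in the order $z_1,z_2,\dots$, and follow it by an optimal layout. The padding costs at most $L\le\mathrm{OPT}$, and each length class costs at most $\mathrm{OPT}$. For the second bound, write the padding last.

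For the third, number the requests in the leaf order of an optimal hierarchy. The spread $D(\{i,i+1\})$ is at most the total lifetime on the tree path between these leaves, excluding their lowest common ancestor. Each node is counted at most twice. Thus the positions
$$t_i=\sum_{j<i}D(\{j,j+1\})$$
lie in $[0,2\,\mathrm{OPT}]$. By Lemma 1, the spread of $\{i,\dots,j\}$ is at most $t_j-t_i$.

For $2^u\le\tau<2^{u+1}$, form $\mathcal P_\tau$ by grouping the requests according to $\lfloor t_i/2^u\rfloor$. These partitions are admissible in (1). Since $\tau\le L\le\mathrm{OPT}$,
$$|\mathcal P_\tau|\le\min(m,\ 4\,\mathrm{OPT}/\tau+1)\le5\min(m,\ \mathrm{OPT}/\tau).$$
Now apply (13). ∎

**Theorem 10 (cost).** *For arbitrary weights and every tie-breaking rule:*

1. *If all requests have the same length, then $\mathrm{GRD}\le c_0(1+\ln\kappa)\,\mathrm{OPT}$.*
2. *If there are $q$ distinct lengths, then $\mathrm{GRD}\le c_0(q+1)(1+\ln\kappa)\,\mathrm{OPT}$.*
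3. *On every instance, $\mathrm{GRD}\le5c_0(1+\ln\kappa)^2\,\mathrm{OPT}$.*

*Proof.* By Theorem 3, (13) and $\mathrm{OPT}\le\mathrm{PAD}\le mL$,
$$\mathrm{GRD}=\sum_{\tau=1}^L\#\{i:p_i\ge\tau\}\le c_0\sum_{\tau=1}^L\min(m,\mathrm{PAD}/\tau)\le c_0(1+\ln\kappa)\,\mathrm{PAD}.$$
For equal lengths $\mathrm{PAD}=\mathrm{OPT}$. The other two statements follow from Lemma 9. ∎

### 5.1 Consequences

**Nearly equal lengths.** By the second bound of Lemma 9, the ratio is also $O(\log2\kappa)$ whenever the total shortfall $\sum_i(L-w_i)$ is $O(\mathrm{OPT})$.

**A constant factor for most requests.** Assume equal lengths and fix $0<\delta<1$. By Theorem 3, all but $\delta m$ requests pay less than $c_0\,\mathrm{OPT}/(\delta m)$ each. Integrating the tail bound up to that threshold shows that these requests together pay at most
$$c_0\bigl(1+\ln(1/\delta)\bigr)\,\mathrm{OPT}.$$
This holds in every arrival order and does not depend on $m$, $L$ or $\kappa$.

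## 6 An Unbounded Separation Between Greedy and Optimal Layouts

The construction offers each request a partner that saves one more token than its other choices. Taking those partners joins the requests along the edges of a locally sparse graph, and that makes the later merges expensive.

**Theorem 11.** *For every sufficiently large $n$ there is a unit-weight instance with $m\le n^2$ requests, all of length $n+1$, such that $\kappa=\Theta(n)$ and every greedy run satisfies*
$$\mathrm{GRD}\ge\bigl(\tfrac1{64}-o(1)\bigr)\ln n\cdot\mathrm{OPT}.$$

*Proof.* **(i) The graph.** We need a graph $(V,E)$ on $n$ vertices with $|E|\ge n^{3/2}/4$, in which every set of $t\le n^{1/4}$ vertices spans at most $4t$ edges.

Take each edge independently with probability $n^{-1/2}$. The bound on $|E|$ holds with probability tending to 1. For a given $t\le n^{1/4}$, the probability that some $t$-set spans at least $4t$ edges is at most
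$$n^t\Bigl(\frac{\mathrm e\,t\,n^{-1/2}}8\Bigr)^{4t}\le(\mathrm e/8)^{4t}.$$
These probabilities sum to less than $0.02$, so the graph exists.

**(ii) The instance.** The chunks are the vertices, together with two chunks $y_f,y'_f$ for each edge $f$. For each edge $f$ and each endpoint $u$ of $f$, create the request
$$R_{u,f}=(V\setminus\{u\})\cup\{y_f,y'_f\}.$$
There are $m=2|E|$ requests, each of length $n+1$.

**(iii) The optimum.** The sets $V\setminus\{u\}$ form the leave-one-out family. They can be laid out at cost at most $n\lceil\log_2n\rceil$ [He26, Theorem 5]. Appending the two edge chunks to each request gives
$$\mathrm{OPT}\le n\lceil\log_2n\rceil+4|E|=(4+o(1))|E|.$$
It follows that $(\frac12-o(1))n\le\kappa\le n+1$.

**(iv) The greedy run.** The two requests belonging to one edge have an intersection of weight $n$. Any set of requests involving two different edges has an intersection of weight at most $n-1$. So the first $|E|$ merges pair the requests by edge, whatever the tie-breaking.

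From then on, each cluster corresponds to a set $F$ of edges. If $|F|\ge2$, its intersection has weight $n-|V(F)|$, where $V(F)$ is the set of endpoints of $F$.

Let $1\le t\le n^{1/4}$. A cluster alive at level $n-t$ is either a single edge or has $|V(F)|\le t$. In both cases it contains at most $4t$ edges. The clusters alive at this level cover $E$, so there are at least $|E|/(4t)$ of them. By Lemma 2,
$$\mathrm{GRD}\ge\frac{|E|}4\sum_{t\le n^{1/4}}\frac1t\ge\frac{|E|\ln n}{16}.$$
Comparing with (iii) proves the theorem. ∎

### 6.1 Interpretation

The logarithm in the leave-one-out optimum is the cost of sorting $n$ vertices. In Theorem 11 the optimal layout needs to pay it only once per vertex, and shares it among all incident edges. The greedy layout pays it once per edge.

Theorem 10 shows that, for equal lengths, no instance is worse than this by more than a constant factor. The worst-case ratio is $\Theta(\log)$ whether it is measured in $\kappa$, in $m$ or in $L$.

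## 7 Related Work

**Prefix layout.** The structure theorem, the algorithm, its savings guarantee and the leave-one-out family are from [He26]. That paper notes that the savings guarantee gives no constant ratio for the cost. Its analysis compares greedy and optimal clusters at one threshold. Ours compares them across scales.

**Steiner arborescences.** With unit weights, the layout problem is the Steiner arborescence problem in the directed hypercube, also known as Camin–Sokal parsimony [CS65, DJS86]. Mahapatra et al. [MNN21] give parameterised algorithms for it, and approximation ratios that depend polynomially on parameters of the instance or its optimum.

The merging rule itself is older. Rao, Sadayappan, Hwang and Shor [RSHS92] used it for rectilinear arborescences and proved a ratio of 2 in the plane. Represent a nonnegative integer point $p$ by the set $\{(j,t):1\le t\le p_j\}$. Intersection then becomes coordinatewise minimum, and weight becomes the $\ell_1$ norm. Theorem 10 thus gives their rule a ratio of $O(\log^2m)$ on $m$ points in any dimension. Theorem 11 rules out a constant independent of the dimension.

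**Merging sets.** After complementation, the algorithm is the smallest-output heuristic of Ghosh, Gupta, Gupta and Kumar [GGGK15], who prove a logarithmic ratio for the total size of all sets in a merge tree. Over a universe $U$, that objective equals
$$\mathrm{cost}(H)+2\sum_i w(U\setminus R_i)-w(U).$$
The additional term can be far larger than $\mathrm{OPT}$, so their guarantee does not give ours.

**Proof techniques.** Studying greedy clusters that meet a common optimal cluster is standard in the analysis of agglomerative methods [ABKS10]. The exclusive claims in Section 4.3 are modelled on moat packing [GW95]. Lemma 7 is a version of the max-flow proof of Frostman's lemma on trees [BP17], with an oldest-first rule like the elder rule of persistence [EH10]. The dyadic grouping in Lemma 9 is the segment-tree construction, and the graph in Section 6 comes from a standard first-moment argument.

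## 8 Conclusion

Merging by largest intersection controls the remaining prefill as well as the saving. On equal-length requests, the greedy layout satisfies the Markov tail bound of the optimum up to a constant. Summing that tail loses a logarithm, and the loss occurs on actual instances. With arbitrary lengths, the ratio is at most a squared logarithm.

The results have two limits. For unrestricted lengths, the upper and lower bounds differ by a logarithmic factor. Also, the constant $c_0$ is unoptimised and much too large to give numerical guarantees on the traces of [He26].

### 8.1 Open Problems

1. **Unequal lengths.** Is the ratio $O(\log2\kappa)$ on every instance? The second logarithm enters only through Lemma 9. A bound $\Gamma=O(\mathrm{OPT})$ would remove it.
2. **The tail constant.** What is the smallest valid $c_0$ for equal lengths? A small value would turn Theorem 3 into a usable bound on per-request prefill.
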